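# Adaptive Versus Batch Sampling in the Worst Case: A Square Root Law for Rule Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sampling lets a data mining algorithm decide from the examples themselves when to stop. It is usually justified by noting that a batch algorithm pays for the worst case, which an adaptive one can often avoid. We ask whether adaptivity also makes the worst case itself cheaper. For the General Rule Selection problem with $n$ rules and error probability $\delta$, we prove that the largest possible saving is a factor of $\Theta(\sqrt{\min\{n,\ln(1/\delta)\}})$, where the batch algorithm is allowed error $2\delta$. When the number of rules is unrestricted, the factor is $(2/\sqrt\pi+o(1))\sqrt{\ln(1/\delta)}$, and this upper bound holds for every problem solved from independent examples. We also find the factor, with its leading constant, for sampling in any fixed number of blocks.

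**Keywords:** adaptive sampling, batch sampling, rule selection, birthday problem, empirical likelihood

## 1. Introduction

Random sampling is a standard way to mine a large database, and its main difficulty is knowing how many examples to draw. A *batch* algorithm fixes this number beforehand. An *adaptive* algorithm decides it while sampling.

Domingo, Gavaldà and Watanabe (2002) made the case for adaptivity on their General Rule Selection problem. One is given $n$ rules, the utility of each being a function of its average score on the database, and must find a rule of nearly maximal utility. Their argument is that batch sampling uses the worst case sample size on every database, while their algorithm AdaSelect uses it only when necessary. This comparison treats the worst case sample size as something the two methods share. We ask whether they do: can an adaptive algorithm be much faster, on *every* database, than the best batch algorithm?

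It can, and we determine by how much. An adaptive algorithm with error $\delta$ and expected sample size at most $N$ on every database can be replaced by a batch algorithm with error $2\delta$ and sample size

$$O\left(N\sqrt{\min\{n,\ln(1/\delta)\}}\right).$$

The accuracy is unchanged, and the utility function is arbitrary. The bound is attained for all $n$ and $\delta$, already by rules that test the value of a single attribute.

Minimizing the largest expected sample size goes back to Kiefer and Weiss (1957) and Hoeffding (1960), in the setting of hypothesis testing. Fawzi et al. (2021) compare sequential and batch algorithms for testing closeness of distributions. Dagum et al. (2000) and Narayanan et al. (2024) give adaptive estimators that are optimal on each input. These results concern particular problems. The only general conversions we know of are restarting on fresh examples (see Luby et al., 1993), which gives $O(N\ln(1/\delta))$, and comparing sampling with and without replacement (see Diaconis and Freedman, 1980), which gives $O(N^2)$. The sources of our techniques are indicated where they are used.

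Section 2 explains the square root informally. Section 3 states the problem and proves the upper bounds. Section 4 gives matching examples, Section 5 mentions other applications, and Section 6 concludes.

## 2. Why a square root

Suppose that two rules have scores in $\{0,1\}$, and that we are promised that one has a small average $u$ and the other has average $0$. In the spirit of Lipton and Naughton (1995), we can wait for the first positive score. This takes $1/u$ examples on average and never errs. A batch of size $M$ errs with probability at least $(1-u)^M/2$, so it needs about $\ln(1/\delta)$ times more examples.

This saving depends on the promise. If the positive examples are deleted from the database, the adaptive algorithm never stops. An algorithm that is fast on all databases cannot wait for a particular kind of example.

It can, however, wait for a coincidence. If an attribute has $k$ values, two examples agree on it after $O(\sqrt k)$ draws on average, whatever the database. Under the uniform distribution, a batch of size $M\ll k$ contains no such pair with probability about $e^{-M^2/2k}$. Making this smaller than $\delta$ costs a factor of order $\sqrt{\ln(1/\delta)}$. We will show that no use of adaptivity gains asymptotically more than this one.

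## 3. The batch sampling algorithms

We first define the comparison, then give a general conversion, and finally improve it in two situations.

### 3.1. The worst case comparison problem

Let $X$ be a set of possible examples. A *database* is a finitely supported distribution $P$ on $X$, from which examples are drawn independently. A *sampling problem* specifies a set of answers and, for each database, which answers are wrong.

In General Rule Selection, the answers form a set $H$ of $n$ rules. Rule $h$ has a real score $y_{h,x}$ on example $x$, an average $\mu_h(P)=\sum_xP(x)y_{h,x}$, and a utility $U(h)=F(\mu_h(P))$. It is wrong if $U(h)<(1-\epsilon)U(h_\star)$, where $h_\star$ has the largest utility. An *instance* consists of $X$, $H$, $F$ and $\epsilon\in(0,1)$.

Algorithms may be randomized, and they draw at least one example. We write $T$ for the number drawn.

*Definition 1.* The *error* of an algorithm is the supremum over databases of its probability of giving a wrong answer. Its *cost* is the supremum of $\mathrm E[T]$. It is a *batch* algorithm if $T$ is constant. The *gap* $G(n,\delta)$ is the supremum, over instances with $n$ rules, of

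$$\frac{\text{least cost of a batch algorithm with error at most }2\delta}{\text{infimum cost of an adaptive algorithm with error at most }\delta}.$$

*Remark 1 (Small utilities).* The cost of AdaSelect is unbounded as $U(h_\star)\to0$. One may declare that no rule is wrong when $U(h_\star)$ is below a given floor, and all our upper bounds still hold. The cost is always measured over all databases, and Section 2 shows why this matters.

*Remark 2 (Resources).* We count examples only, and make no claim about running time.

Throughout, $\delta\le1/e$ and $L=\ln(1/\delta)$. Relative entropy is denoted by $D(\cdot\|\cdot)$.

### 3.2. Reshuffling algorithm

Let $A$ be an adaptive algorithm for any sampling problem. For a finite sequence $S$ of examples, let $\varphi(S)$ be the probability that $A$, reading $S$ in uniformly random order, halts without asking for more examples. Given $\alpha\in(0,1)$, call $S$ *stuck* if $\varphi(S)<\alpha$. The algorithm in figure 1 restarts $A$ on the same examples until it halts.

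```
Algorithm Reshuffle(A, t0, M, α)
  draw t0 + M examples;
  run A on the first t0; if it halts, return its answer;
  S ← the other M examples;
  if S is stuck, return an arbitrary answer;
  repeat
    run A on S in a fresh random order
  until A halts;
  return the answer of the last run;
```

*Figure 1.* Conversion of an adaptive algorithm into a batch algorithm.

We need to show that stuck samples are rare. The first lemma is a finite de Finetti bound. Its proof conditions on a random number of coordinates, a device taken from Raghavendra and Tan (2012) and Berta et al. (2024). We choose the distribution of that number so as to obtain the right constant.

**Lemma 2.** *Let $M=m+s$ with $m,s\ge1$. Let $\nu$ be an exchangeable distribution with $D(\nu\|P^M)\le\ell$, and let $\nu_t$ be the law of its first $t$ coordinates. There is a random database $Q$, supported within the support of $P$, such that*

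$$D(\nu_t\,\|\,\mathrm E[Q^t])\le t^2\ell/m^2\qquad\text{for all }t\le s.$$

**Proof:** Let $(x_1,\dots,x_M)$ have law $\nu$. Let $Q_j$ be the conditional law of $x_{j+1}$ given $x_1,\dots,x_j$, and put $d_j=\mathrm E[D(Q_j\|P)]$. For $i\ge j$, exchangeability gives $\mathrm E[\ln(Q_j(x_{i+1})/P(x_{i+1}))]=d_j$. Hence

$$d_i-d_j=\mathrm E[D(Q_i\|Q_j)].$$

In particular $a_i=d_i-d_{i-1}\ge0$. By the chain rule,

$$\sum_{i=1}^{M-1}(M-i)a_i\le\sum_{j=0}^{M-1}d_j\le\ell.$$

For $0\le j<m$, let $C_j$ be the expected relative entropy of the law of $(x_{j+1},\dots,x_{j+t})$, given $x_1,\dots,x_j$, with respect to $Q_j^t$. Again by the chain rule,

$$C_j=\sum_{v=0}^{t-1}(d_{j+v}-d_j)=\sum_{v=1}^{t-1}(t-v)a_{j+v}.$$

Since $m-j\le M-(j+v)$ for $v\le s$, it follows that $\sum_{j<m}(m-j)C_j\le\binom t2\ell$.

Choose $J\in\{0,\dots,m-1\}$ independently, with probability proportional to $m-J$, and put $Q=Q_J$. Then $\mathrm E[C_J]\le t^2\ell/m^2$. The lemma follows by joint convexity of relative entropy. □

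Put $\Psi(z)=\int_0^ze^{-x^2}dx$. For $\ell\ge1$ and $p=1-\alpha$, define

$$\kappa=\frac1{p^{3/2}\alpha^{\alpha/p}\Psi(\ell^{1/4})},\qquad m=\lceil\kappa N\sqrt\ell\rceil,\qquad s=\lceil m\ell^{-1/4}\rceil,\qquad M(\alpha,\ell)=m+s.$$

For $\alpha=1/2$ we have $\kappa<8$, so $M(1/2,\ell)\le18N\sqrt\ell$. As $\alpha\to0$ and $\ell\to\infty$, uniformly in $N\ge1$,

$$M(\alpha,\ell)=(2/\sqrt\pi+o(1))N\sqrt\ell.\tag{1}$$

**Lemma 3.** *If $A$ has cost at most $N$, then on every database a sample of size $M(\alpha,\ell)$ is stuck with probability at most $e^{-\ell}$.*

**Proof:** Suppose this fails for $P$. As in Csiszár (1984), consider the law $\nu$ of the sample conditioned on the event in question. It is exchangeable and $D(\nu\|P^M)<\ell$. Take $Q$ from Lemma 2. Let $q_t$ be the probability that $T>t$ when $Q$ is chosen at random and $A$ is run on $Q$. Then $\sum_{t\ge0}q_t\le N$.

On a sequence with law $\nu$, the event $T>t$ has probability greater than $p$ for every $t\le s$. So if $q_t<p$, data processing and monotonicity of binary relative entropy give

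$$\frac{t^2\ell}{m^2}\ge p\ln\frac p{q_t}+\alpha\ln\frac\alpha{1-q_t}\ge p\ln\frac p{q_t}+\alpha\ln\alpha.$$

Thus $q_t\ge p\,\alpha^{\alpha/p}\exp(-t^2\ell/(pm^2))$, and this also holds if $q_t\ge p$. Summing over $0\le t<s$,

$$N>p\,\alpha^{\alpha/p}\int_0^se^{-x^2\ell/(pm^2)}dx\ge\frac m{\kappa\sqrt\ell}\ge N,$$

a contradiction. □

We can now establish the reliability and the sample size of Reshuffle.

**Theorem 4.** *Suppose a sampling problem has an adaptive algorithm with error at most $\delta$ and cost at most $N$. For every $\eta\in(0,1]$, it has a batch algorithm with error at most $(1+\eta)\delta$ and cost at most*

$$18N\sqrt L+4N/\eta.$$

*For fixed $\eta$ and $\delta\to0$, cost $(2/\sqrt\pi+o(1))N\sqrt L$ suffices, uniformly over problems.*

**Proof:** Run Reshuffle with $M=M(\alpha,L)$ and $t_0=\lceil(1+1/\alpha)N/\eta\rceil$. The first run returns a wrong answer with probability at most $\delta$. It fails to halt with probability at most $N/t_0$, independently of $S$.

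Let $w(S)$ be the probability that $A$ halts with a wrong answer on a random ordering of $S$. Such an ordering is again a sequence of independent examples, so $\mathrm E[w(S)]\le\delta$. If $S$ is not stuck, the loop returns a wrong answer with probability $w(S)/\varphi(S)\le w(S)/\alpha$. By Lemma 3, the total error is at most

$$\delta+\frac N{t_0}\left(\frac\delta\alpha+\delta\right)\le(1+\eta)\delta.$$

Take $\alpha=1/2$ for the first bound. For the second, take $\alpha=L^{-1/4}$ and use (1). □

### 3.3. Some improvements

The factor in Theorem 4 grows without bound as $\delta\to0$. Section 4.2 shows that this is unavoidable for general problems, even with two answers. In rule selection, however, correctness depends on only $n$ averages. Our first improvement uses this to remove $\delta$ altogether.

Let $\hat P$ be the empirical distribution of $M$ examples $x_1,\dots,x_M$ from $P$, and define

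$$K=M\cdot\min_{P'}D(\hat P\|P').$$

Here $P'$ ranges over the distributions on the support of $P$ having the same $n$ averages as $P$. This is a form of the empirical likelihood statistic (Owen, 2001). We need a tail bound that does not depend on $M$. Agrawal (2020) proved one for multinomial distributions, and the next lemma covers arbitrary scores. Its first step is the duality used by Honda and Takemura (2010).

**Lemma 5.** *For every $P$ and $M$, we have $\mathrm E[e^{K/4}]\le e^{13n}$.*

**Proof:** Let $V$ be the real span of the functions $x\mapsto y_{h,x}-\mu_h(P)$ on the support of $P$, and let $V_{\mathbb C}$ be their complex span. All these functions have mean zero. For $g\in V_{\mathbb C}$, put

$$\Phi(g)=\prod_{i=1}^M|1+g(x_i)|^{1/2}.$$

Let $P'$ attain the minimum, and let $w=\hat P/P'$, with $w=0$ outside the sample. First order optimality gives $\sum_xR(x)w(x)\le1$ for every feasible $R$. By linear programming duality, some $f\in V$ satisfies $w\le1+f$ on the support of $P$. In particular $f\ge-1$. Since $1+f\le(1+f/2)^2$, we obtain

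$$e^{K/4}\le\sup_{f\in\mathcal F}\Phi(f),\qquad\mathcal F=\{f\in V:f\ge-1/2\}.$$

We may assume $V\ne\{0\}$, since otherwise the right side is $1$.

Define the convex function $\rho(z)=|z|^2$ for $|z|\le1$ and $\rho(z)=2|z|-1$ otherwise. We claim that, for real $a\ge-1/2$ and complex $z$,

$$|1+a+z|^{1/2}\le1+\frac{a+\operatorname{Re}z}2-\frac{\rho(a)}{24}+3\rho(z).\tag{2}$$

Write $u=1+a$ and $b=\min\{|a|,1\}$. We have

$$|u+z|-u-\operatorname{Re}z\le\min\{|z|^2/(2u),\,2|z|\}\le2\rho(z)$$

and $|u^{-1/2}-1|\le b$. The tangent bound for the square root at $u$ therefore gives

$$|u+z|^{1/2}\le\sqrt u+\tfrac12\operatorname{Re}z+\tfrac12b|z|+\sqrt2\,\rho(z).$$

Next, $\sqrt u=1+a/2-(\sqrt u-1)^2/2$, and $6(\sqrt u-1)^2\ge\rho(a)$. For $|a|\le1$ the latter holds because $(\sqrt u+1)^2\le6$. For $a>1$ the difference of the two sides is $(2\sqrt u-3)^2$. Finally, $b|z|/2\le\rho(a)/24+\frac32\rho(z)$, by the arithmetic-geometric mean inequality if $|z|\le1$ and directly otherwise. Adding these estimates proves (2).

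For $j\ge0$, let

$$B_j=\{g\in V_{\mathbb C}:\mathrm E_P[\rho(g)]\le96\cdot2^j/M\},\qquad W_j=B_j/288.$$

These are convex bodies of real dimension at most $2n$, invariant under multiplication by $e^{i\theta}$. Partition $\mathcal F$ into $\mathcal F_0=\mathcal F\cap B_0$ and $\mathcal F_j=\mathcal F\cap(B_j\setminus B_{j-1})$ for $j\ge1$.

By Jensen's formula, the average of $\ln|z_1+e^{i\theta}z_2|$ over $\theta$ is at least $\ln|z_1|$. By convexity of the exponential, $\Phi(f)$ is then at most the average of $\Phi(f+e^{i\theta}g)$, for every $g$. Integrating over $g\in W_j$,

$$\sup_{f\in\mathcal F_j}\Phi(f)\le\frac1{\operatorname{vol}W_j}\int_{\mathcal F_j+W_j}\Phi.$$

The region of integration lies in $289W_j$, so its volume is at most $289^{2n}\operatorname{vol}W_j$.

For $g\in W_j$, convexity gives $3\mathrm E_P[\rho(g)]\le2^j/M$. For $f\in\mathcal F_j$ with $j\ge1$, we have $\mathrm E_P[\rho(f)]/24\ge2^{j+1}/M$. By (2) and independence of the examples, $\mathrm E[\Phi(f+g)]$ is at most $e$ when $j=0$ and at most $e^{-2^j}$ when $j\ge1$. Therefore

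$$\mathrm E[e^{K/4}]\le289^{2n}\Big(e+\sum_{j\ge1}e^{-2^j}\Big)\le3\cdot289^{2n}\le e^{13n}.\qquad\square$$

**Theorem 6.** *Suppose an instance of General Rule Selection with $n$ rules has an adaptive algorithm $A$ with error at most $\delta$ and cost at most $N$. Then it has a batch algorithm with error at most $2\delta$ and cost at most $300N\sqrt n$.*

**Proof:** We consider three cases.

(Case 1) $L<32n$. Apply Theorem 4 with $\eta=1$.

(Case 2) $N\le\sqrt n$. Let $M=\lceil32N^2\rceil$ and $t=\lfloor4N\rfloor$, and fix any $S$ of size $M$. Drawing from $S$ with replacement is sampling from a database, so $A$ halts within $t$ draws with probability at least $3/4$. Some position is drawn twice with probability at most $t^2/(2M)\le1/4$. Hence $\varphi(S)\ge1/2$. Reshuffle with $t_0=0$ and $\alpha=1/2$ is never stuck, and its error is at most $2\delta$ as in Theorem 4.

(Case 3) $L\ge32n$ and $N>\sqrt n$. Draw $M=\lceil208N\sqrt n\rceil+64n$ examples. Call a database $P'$ *plausible* if $M\cdot D(\hat P\|P')\le6L$. Return a rule that is correct for every plausible database.

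By Lemma 5, with probability at least $1-\delta$ we have $K\le4L+52n\le6L$. Then some plausible database has the true averages, and the returned rule is correct. It remains to prove that such a rule exists for every sample.

Suppose instead that each rule $h$ is wrong for some plausible $P_h$. Put

$$u_h(i)=\ln\frac{\hat P(x_i)}{P_h(x_i)},\qquad\chi(u)=e^{-u}-1+u\ge0.$$

We have $\sum_iu_h(i)\le6L$ and $\sum_ie^{-u_h(i)}\le M$, so $\sum_i\chi(u_h(i))\le6L$.

Delete every position $i$ with $u_h(i)>L/8$ for some $h$. Since $\chi(L/8)\ge L/8-1\ge3L/32$, at most $64n\le2L$ positions are deleted. The set $I$ of remaining positions has $|I|\ge208N\sqrt n$. Using $-u\le1+\chi(u)$ on the deleted positions, we get

$$\sum_{i\in I}u_h(i)\le6L+2L+6L=14L\qquad\text{for every }h.$$

Let $Q$ be the empirical distribution of the positions in $I$, and let $t=\lfloor2N\rfloor$. On $Q$, algorithm $A$ halts within $t$ draws with probability at least $1/2$. Fix a rule $h$ that it returns within $t$ draws with probability at least $1/(2n)$. Let $Y$ be the sum of $u_h$ over $t$ draws from $Q$.

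Put $\lambda=4\ln(4n)/L\le1$, so that $e^{\lambda L/8}=2\sqrt n$. For $u\le L/8$,

$$e^{\lambda u}\le1+\lambda u+2\sqrt n\,\lambda\chi(u).$$

For $u\le0$ this follows from $\chi(u)\ge u^2/2$. For $u\ge0$ it follows by comparing derivatives, since $e^{\lambda u}-1\le e^{\lambda L/8}(1-e^{-u})$. Consequently

$$\mathrm E[e^{\lambda Y}]\le\exp\left(\frac{t\lambda(14+12\sqrt n)L}{|I|}\right)\le e^{\lambda L/4},$$

and $\Pr\{Y>L/2\}\le e^{-\lambda L/4}=1/(4n)$.

So on $Q$, with probability at least $1/(4n)$, algorithm $A$ returns $h$ within $t$ draws and $Y\le L/2$. On this event the likelihood ratio of $Q^t$ to $P_h^t$ is at most

$$(M/|I|)^te^Y\le e^{2Lt/|I|}e^{L/2}\le e^{3L/4}.$$

Hence on $P_h$, algorithm $A$ returns the wrong rule $h$ with probability at least $e^{-3L/4}/(4n)>e^{-L}$. This contradicts its error bound. □

Our second improvement concerns sampling block by block, as the geometric version of AdaSelect does. An *$r$-block algorithm* draws at most $r$ blocks, chooses the size of each from what it has seen, and pays for every example drawn. Let $\ln^{(r)}$ denote the logarithm iterated $r$ times.

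**Theorem 7.** *Fix $r\ge2$. Under the assumptions of Theorem 4, as $\delta\to0$, there is an $r$-block algorithm with error at most $2\delta$ and cost at most*

$$\left(\sqrt{2/\pi}+o(1)\right)N\sqrt{\ln^{(r)}(1/\delta)}.$$

**Proof:** Put $\ell_r=L$ and $\ell_i=\frac12\ln\ell_{i+1}$ for $i<r$, so that $\ell_1=(\frac12+o(1))\ln^{(r)}(1/\delta)$. Let $\alpha=\ell_1^{-1/4}$ and $t_0=\lceil(1+r/\alpha)N\rceil$. Run Reshuffle with $M=M(\alpha,\ell_1)$, with one change: if the $i$th sample $S$ is stuck and $i<r$, replace it by a fresh block of size $M(\alpha,\ell_{i+1})$.

As in Theorem 4, the error is at most $\delta+(N/t_0)(r\delta/\alpha+\delta)\le2\delta$. By Lemma 3, block $i+1$ is drawn with probability at most $e^{-\ell_i}=\ell_{i+1}^{-1/2}$, so it adds $O(N)$ to the cost. The total is $M(\alpha,\ell_1)+o(N\sqrt{\ell_1})$, and (1) applies. □

## 4. Where adaptivity pays: Two case studies

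Both examples rest on the birthday problem. Let $b_k(t)=\prod_{0\le i<t}(1-i/k)$. By Maclaurin's inequality, $t$ draws from any distribution on $k$ values are distinct with probability at most $b_k(t)$. We use the elementary facts

$$\sum_{t\ge0}b_k(t)\le N_k:=2+\sqrt{\pi k/2},\qquad\sum_{t\ge0}t\,b_k(t)=k,\qquad b_k(t)\ge e^{-t^2/(2(k-t))}\quad(t<k).\tag{3}$$

They follow respectively from $1-x\le e^{-x}$, from $b_k(t)-b_k(t+1)=t\,b_k(t)/k$, and from $1-x\ge e^{-x/(1-x)}$. In particular, waiting for the first repeated value has cost at most $N_k$.

### 4.1. Selecting a value with enough support

Let $X=H=\{1,\dots,k\}$, with $y_{h,x}=1$ if $x=h$ and $y_{h,x}=0$ otherwise. Take $\epsilon=1/2$ and $F(y)=\min\{y,\theta\}$, where $\theta=\sqrt\delta/k$. Then $U(h_\star)=\theta$ on every database, and $h$ is wrong exactly when $P(h)<\theta/2$.

**Theorem 8.** *Let $L\ge21$ and $2\le k\le L$. This instance has an adaptive algorithm with error at most $\delta$ and cost at most $N_k$. Every batch algorithm with error at most $2\delta$ needs more than $k/2$ examples.*

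**Proof:** The adaptive algorithm returns the first value seen twice. It returns $h$ at step $t+2$ with probability at most $(t+1)P(h)^2b_k(t)$. By (3) and $\sum_tb_k(t)\le k+1$, it returns $h$ with probability at most $3kP(h)^2$. Its error is thus at most $3k^2\theta^2/4\le\delta$.

For the lower bound, let $P_h$ give mass $\theta/4$ to $h$ and spread the rest uniformly. Every sequence of $M$ distinct values has probability at least $(\sqrt\delta/4)k^{-M}$ under every $P_h$. A batch algorithm of size $M$ and error at most $2\delta$ therefore satisfies

$$2k\delta\ge\sum_h\Pr\nolimits_{P_h}\{h\text{ is returned}\}\ge\frac{\sqrt\delta}4\,b_k(M).$$

So $b_k(M)\le8Le^{-L/2}<e^{-L/4}$. If $M\le k/2$, however, (3) gives $b_k(M)\ge e^{-k/4}\ge e^{-L/4}$. □

### 4.2. Testing a dependency between two attributes

To match the leading constants, we start from a problem with two answers and encode it as rule selection. The resulting rule set is very large, and its utility function is artificial.

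**Theorem 9.** *The constants $2/\sqrt\pi$ in Theorem 4 and $\sqrt{2/\pi}$ in Theorem 7 are optimal. This holds for General Rule Selection with any $\epsilon$, finite $X$ and $H$, scores in $[0,1]$, and a nonnegative 1-Lipschitz $F$ for which $U(h_\star)>0$ on every database.*

**Proof:** Let $X=\{1,\dots,k\}\times\{1,\dots,v\}$, where $v=\lceil4/\delta\rceil$ and $k\ge L^2$ is sufficiently large. Let $\mathcal P$ consist of the uniform distribution $P_0$ on $X$ and, for each function $f$ from the first attribute to the second, the uniform distribution $P_f$ on its graph. The answer "dependent" is wrong for $P_0$, and "independent" is wrong for each $P_f$. On other databases neither is wrong.

Algorithm $A_0$ waits until two examples agree on the first attribute. It answers "dependent" if they also agree on the second, and "independent" otherwise. Its cost is at most $N_k$, and its error is $1/v\le\delta/4$.

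*Lower bounds.* A sequence with distinct first attributes has the same probability under $P_0$ as under $P_f$ with uniformly random $f$. Suppose an algorithm run on $P_0$ finishes with probability $q$ without drawing a repeated first attribute. Then its error is at least $q/2$, so error $2\delta$ requires $q\le4\delta$.

For a batch algorithm $q=b_k(M)$, and (3) gives

$$M\ge(1-o(1))\sqrt{2kL}=(2/\sqrt\pi-o(1))N_k\sqrt L.$$

Now fix $r\ge2$ and $\gamma>0$, and put $\lambda^2=\ln^{(r)}(1/\delta)/(2(1+\gamma)^4)$. Suppose an $r$-block algorithm has cost at most $\lambda\sqrt{2k}$. Define, independently of $k$,

$$q_1=\frac\gamma{1+\gamma}e^{-(1+\gamma)^3\lambda^2},\qquad q_i=\frac{q_{i-1}}2\,e^{-8\lambda^2/q_{i-1}^2}.$$

We claim that for large $k$, on $P_0$, the first $i$ blocks contain no repeated first attribute with probability at least $q_i$. Unused blocks count as empty.

By Markov's inequality, the first block has size at most $(1+\gamma)\lambda\sqrt{2k}$ with probability at least $\gamma/(1+\gamma)$. With (3), this proves the claim for $i=1$. For $i>1$, with probability at least $q_{i-1}/2$, the first $i-1$ blocks contain no repetition and the first $i$ blocks have total size at most $2\lambda\sqrt{2k}/q_{i-1}$. This event is determined before block $i$ is drawn, and the size bound is at most $k/2$ for large $k$. Applying (3) completes the induction.

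As $\delta\to0$, we have $\ln\ln(1/q_i)=(2+o(1))\ln(1/q_{i-1})$. Therefore

$$\ln^{(r)}(1/q_r)=(2(1+\gamma)^3+o(1))\lambda^2=\frac{1+o(1)}{1+\gamma}\ln^{(r)}(1/\delta).$$

So $q_r>4\delta$ for small $\delta$, and the error exceeds $2\delta$. Since $\lambda\sqrt{2k}/N_k=(2/\sqrt\pi+o(1))\lambda$ and $\gamma$ is arbitrary, we obtain the constant $\sqrt{2/\pi}$.

*Encoding as rule selection.* Call an answer *suspect* for $P$ if it is wrong for some $P'\in\mathcal P$ with $\|P-P'\|_\infty<\xi$. As $A_0$ draws at most $k+1$ examples, its output probabilities are continuous in $P$. We can thus fix $\xi\in(0,1]$ so that, on every $P$, it returns each suspect answer with probability at most $\delta/3$.

Let $g=\lceil3|\mathcal P|/\delta\rceil$. The rules are the pairs $(a,\sigma)$ of an answer $a$ and a vector $\sigma\in\{0,1/g,\dots,1\}^X$. Number them $i=0,\dots,n-1$, and give rule $i=(a,\sigma)$ the scores

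$$y_{i,x}=\frac{2i+\sigma(x)}{2n}.$$

Averages of different rules lie in intervals at distance at least $1/(2n)$ from each other. Let $Z$ consist of the numbers $\mu_i(P')$ for which $i=(a,\sigma)$, $P'\in\mathcal P$, and $a$ is wrong for $P'$. Put

$$F(y)=\min\{\operatorname{dist}(y,Z),\ \xi/(4gn)\}.$$

To select a rule, obtain $a$ from $A_0$ and choose $\sigma$ uniformly. Suppose $a$ is not suspect for $P$ and is wrong for $P'\in\mathcal P$. Some coordinate of $P-P'$ has absolute value at least $\xi$. With the other coordinates of $\sigma$ fixed, at most one value of this coordinate gives $|\langle\sigma,P-P'\rangle|<\xi/(2g)$. By a union bound over $P'$, the selected rule has the largest possible utility $\xi/(4gn)$, except with probability at most $2\delta/3+|\mathcal P|/(g+1)\le\delta$. In particular $U(h_\star)>0$ on every database.

Conversely, on $P'\in\mathcal P$, a rule whose answer is wrong has utility zero. So any selection algorithm solves the dependency problem with no larger error, and the lower bounds apply to it. □

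We can now answer the question of Section 1.

**Corollary 10.** *For all $n\ge1$ and $\delta\le1/e$, with absolute implied constants,*

$$G(n,\delta)=\Theta\left(\sqrt{\min\{n,\ln(1/\delta)\}}\right).$$

*Moreover, $\sup_nG(n,\delta)=(2/\sqrt\pi+o(1))\sqrt{\ln(1/\delta)}$ as $\delta\to0$.*

**Proof:** The upper bounds are Theorems 4 and 6. For $n\ge2$ and $L\ge21$, use Theorem 8 with $k=\min\{n,\lfloor L\rfloor\}$, repeating a rule to reach $n$ rules. In the remaining cases a constant positive $F$ gives $G(n,\delta)\ge1$, which suffices. The last statement follows from Theorems 4 and 9. □

## 5. Other applications

*Boosting and learning.* Lemma 3 uses the cost bound only on reweightings of the true database. Theorems 4 and 7 therefore remain true when error and cost are measured over any family of databases closed under reweighting. Examples are all weightings of a fixed training set, and all databases labeled consistently with some concept in a given class.

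*Waiting for a pattern.* Fix a property of finite multisets that is preserved when elements are added. Let $\pi_t$ be the supremum over databases of the probability that $t$ examples lack it. Then

$$\pi_{m+t}\le\pi_t^{\,m^2/t^2}.$$

Indeed, suppose $m+t$ examples lack the property with probability $e^{-\ell}$, and apply Lemma 2 to their conditional law with $s=t$. The first $t$ examples lack it with probability $1$ under $\nu_t$ and at most $\pi_t$ under $\mathrm E[Q^t]$. Hence $\ln(1/\pi_t)\le t^2\ell/m^2$. So if a pattern appears quickly on every database, its waiting time has a Gaussian tail.

## 6. Concluding remarks

For a fixed number of rules, adaptivity improves the worst case by at most a constant factor, whatever the utility function and the confidence. This supports the view of Domingo et al. that its value lies in exploiting easy databases. With many rules, it can also improve the worst case by an unbounded factor, and waiting for a coincidence is an optimal way to do so.

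Two questions remain. Our example for the leading constant uses a utility function that is not monotone, and the best constant for monotone functions may be smaller. Also, the last case of Theorem 6 searches over all plausible databases, and it would be useful to have a version that only runs the given algorithm.
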